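# Two-parent acyclic directed graphs in polynomial time, for graphoids and for samples of uniformly positive distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the construction of acyclic directed graphs (DAG) in which every node has at most two parents. For any graphoid on n variables, a greedy procedure finds an independence map of this kind, if one exists, with O(n²) membership tests. The main result is a version of this procedure which works from samples. Suppose that a discrete distribution has such a map, and that every value of every variable has probability at least a fixed γ > 0 given all the other variables. Then a two-parent Bayesian network within Kullback–Leibler divergence ε is found in time polynomial in n and 1/ε, with an exponent depending on γ. No perfect map is assumed, the arcs may be arbitrarily weak, and the treewidth is not restricted. Finally, with three parents both problems are shown to be NP-hard, the second under randomized reductions and for a sufficiently small fixed γ.

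**Key words:** Graphoid properties, Acyclic directed graphs, Independence map, Structure learning, Hilbert projective metric.

## 1 Introduction

An ordering of the variables of a graphoid determines a minimal independence map (I-map) [18], whose size depends heavily on the ordering. Baioletti, Busanello and Vantaggi [2] compute this DAG from a reduced representation of the graphoid, the fast closure, and look by backtracking for an ordering which gives a perfect map. In [3] they search for a good I-map when no perfect map exists. A natural question is when a good ordering can be found without a search. We measure the quality of a DAG by the largest number of parents of a node, which governs the size of its probability tables.

For one parent the algorithm of Chow and Liu [13] gives the answer, also from finitely many samples [5]. For any fixed number of parents, polynomially many samples are enough, but the general algorithms take exponential time [8, 9]. Polynomial algorithms are known under further hypotheses, such as a perfect map and reliable independence tests [20], bounded treewidth [17], a polytree with known skeleton [12], or entropy conditions which reveal the ordering [15]. Positive networks of bounded degree can also be learned as factor graphs [1], but the output is then not a DAG.

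On the negative side, maximizing a Bayesian score is NP-hard already with two parents [10]. Finding an I-map with the fewest parameters is NP-hard even with an independence oracle, also when at most k ≥ 3 parents are allowed [11]; see also [4].

We show that two parents can be handled without structural hypotheses. In a graphoid, any variable whose Markov boundary has at most two elements can safely be placed last (Theorem 1). This extends the classical recognition of graphs of treewidth two [23]. The effect of exchanging adjacent variables was studied in [7], and elimination heuristics for DAGs appear in [21].

Our main result, Theorem 3, is that two-parent networks are learnable from samples in polynomial time, with a two-parent network as output, provided that the full conditional probabilities are bounded below by a constant. To our knowledge no such result was available beyond one parent without one of the further hypotheses above.

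The difficulty is that a variable placed last by mistake, because of a weak dependence, disturbs the later tests. The direct estimate loses a constant factor at every step. We therefore let the tolerance of a test depend on the number of parents and on the strength of their arcs, and we prove that these tolerances are preserved with no loss (Theorem 2).

Finally, Theorem 4 shows that two cannot be replaced by three, under the usual complexity assumptions.

## 2 Graphoids and graphs

Let S = {1, …, n} index the random variables Y₁, …, Yₙ. A triple (A, B, C) of disjoint subsets of S stands for the independence of $Y_A$ and $Y_B$ given $Y_C$. Triples with A or B empty are regarded as true. We identify an index with its singleton, and write W − v and W + v for deletion and insertion.

A set $\mathcal I$ of triples is a *graphoid* if it is symmetric in the first two components and satisfies the following properties:

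- (A, B ∪ C, D) ∈ $\mathcal I$ if and only if (A, B, C ∪ D) ∈ $\mathcal I$ and (A, C, D) ∈ $\mathcal I$ (Decomposition, Weak Union and Contraction);
- if (A, B, C ∪ D) ∈ $\mathcal I$ and (A, C, B ∪ D) ∈ $\mathcal I$, then (A, B ∪ C, D) ∈ $\mathcal I$ (Intersection).

Every strictly positive distribution induces a graphoid. For y ∈ W ⊆ S, the *Markov boundary* of y in W is

$$mb(y,W)=\{u\in W-y:\ (y,u,W-y-u)\notin\mathcal I\}.$$

Thus u ∈ mb(y, W) if and only if y ∈ mb(u, W). For N ⊆ W − y, the triple (y, (W − y) \ N, N) belongs to $\mathcal I$ exactly when mb(y, W) ⊆ N (see [18]).

A DAG on S is an *I-map* if all its d-separation statements belong to $\mathcal I$. It is a *perfect map* if they are exactly the triples of $\mathcal I$. Given an ordering π, the DAG in which $\pi_i$ has parent set $mb(\pi_i,\{\pi_1,\dots,\pi_i\})$ is an I-map, and it is contained in every I-map whose arcs agree with π (see [18]).

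We call a DAG *k-parent* if every node has at most k parents. A *k-parent network* is such a DAG together with tables Q(z_y | z_{pa(y)}), and it defines the distribution Q given by their product. Kullback–Leibler divergence is denoted by KL, and conditional mutual information by I.

## 3 BN-peel function

The procedure BN-PEEL builds an ordering backwards and never revises a choice. It depends on a function TEST. In this section TEST(y, N, W) holds when N = mb(y, W).

**Algorithm 1** Two-parent DAG by successive removals

```
function BN-PEEL(S)
    W ← S
    while W ≠ ∅ do
        look for y ∈ W and N ⊆ W − y with |N| ≤ 2 and TEST(y, N, W)
        if there is no such pair then return ⊥
        make N the parent set of y
        W ← W − y
    end while
    return the DAG
end function
```

**Definition 1.** A relation "y is removable from W" has the *exchange property* if, whenever two distinct indices v and y are removable from W, then y is removable from W − v. A set is *reducible* if it can be emptied by successive removals.

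**Lemma 1.** *Assume the exchange property. If W is reducible and v is removable from W, then W − v is reducible.*

*Proof.* We use induction on |W|. Let y be the first index of a sequence of removals which empties W. If y = v there is nothing to prove. Otherwise v is removable from the reducible set W − y, so W − y − v is reducible. Moreover y is removable from W − v. □

**Proposition 1.** *Let $\mathcal I$ be a graphoid and let v, y be distinct indices of W.*

*(i) If v ∉ mb(y, W), then mb(y, W − v) = mb(y, W).*

*(ii) In any case, mb(y, W − v) ⊆ (mb(y, W) ∪ mb(v, W)) \ {v, y}.*

*Proof.* Let u ∈ W − v − y and U = W − u − v − y.

In case (i) we have (y, v, U + u) ∈ $\mathcal I$. Then (y, u, U + v) gives (y, {u, v}, U) by Intersection, and (y, u, U) gives the same triple by Contraction. This triple implies both, so they are equivalent.

For (ii), suppose that u is in neither boundary. Intersection applied to (u, y, U + v) and (u, v, U + y) gives (u, {v, y}, U), and so (u, y, U). □

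**Theorem 1.** *For any graphoid, BN-PEEL returns a two-parent I-map if one exists, and ⊥ otherwise, whatever choices it makes. It can be run with at most $\binom n2+n$ membership tests.*

*Proof.* Call y removable from W if |mb(y, W)| ≤ 2. By Section 2, a two-parent I-map exists if and only if S is reducible, and every DAG returned is an I-map.

Let v and y be removable from W. If v ∉ mb(y, W), then y remains removable by Proposition 1(i). Otherwise each of the two boundaries has at most one element outside {v, y}, and (ii) applies. So the exchange property holds, and Lemma 1 gives the first claim.

The boundaries in S are found with $\binom n2$ tests. By (i) and symmetry, when v is removed only a pair contained in mb(v, W) has to be tested again. □

Each membership test takes one scan of the fast closure [2], so the procedure is polynomial also in that representation.

*Example 1.* For three binary variables let P(z) be proportional to $2+(-1)^{z_1+z_2+z_3}$. The variables are pairwise but not jointly independent, so there is no perfect map, while BN-PEEL succeeds from any first choice.

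For a Markov chain 1 → 2 → 3, the procedure may remove 2 first and give it the parents 1 and 3. Hence it need not recover a generating DAG, nor minimize the number of arcs.

## 4 Approximate inference rules

From now on the variables have finite domains, and γ ∈ (0, 1/2] is fixed. The constants in O(·) depend only on γ.

**Definition 2.** A distribution P is *γ-positive* if it is strictly positive and $P(z_v\mid z_{S-v})\ge\gamma$ for every v and z.

This is the unbiasedness condition of [16]. It implies that every variable has at most 1/γ values, and that $P(z_A\mid z_B)\ge\gamma^{|A|}$ for disjoint A and B. In Sections 4–6, P is γ-positive.

We put θ = 1 − γ, and we fix an integer p so large that

$$\beta=\gamma^{-20/p}\quad\text{satisfies}\quad\beta^2\le\theta^{-1/8}.\tag{1}$$

For configurations w, w′ of sets of variables not containing y, let

$$d_y(w,w')=\max_{a,a'}\ \log\frac{P(Y_y=a\mid w)\,P(Y_y=a'\mid w')}{P(Y_y=a'\mid w)\,P(Y_y=a\mid w')}.$$

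This is the Hilbert projective distance between the two conditional laws. It is symmetric, satisfies the triangle inequality, and is at most 2 log(1/γ).

We also use κ(t) = tanh(t/4). On [0, ∞) this function is increasing, concave and 1/4-Lipschitz.

**Definition 3.** Let y ∈ W and N ⊆ W − y, with |N| ≤ 2.

For x ∈ N, let Δ(y, x | N − x) be the maximum of $d_y(w,w')$ over the configurations w, w′ of N which agree outside x. The *strength* of x in N is

$$s(y,x\mid N-x)=\kappa\big(\Delta(y,x\mid N-x)\big).$$

Given values a, a′ of $Y_y$ and a configuration $z_N$, put

$$\Lambda(r)=\frac{P(Y_y=a\mid z_N,r)}{P(Y_y=a'\mid z_N,r)}$$

for each configuration r of (W − y) \ N. Let R, R′ be independent random configurations of this set, with law $P(\cdot\mid Y_y=a',z_N)$. The *error* of N for y in W is

$$e(y,N,W)=\max_{a,a',z_N}\left(\mathbb E\Big(\frac{\Lambda(R)}{\Lambda(R')}-1\Big)_+^p\right)^{1/p}.$$

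Strengths do not depend on W and are at most (1 − γ)/(1 + γ) ≤ θ. Errors are at most γ⁻², and they vanish when mb(y, W) ⊆ N.

We shall often use the following identity, in which b ranges over the configurations of some further variables:

$$\frac{P(a\mid w)}{P(a'\mid w)}=\sum_b P(b\mid a',w)\,\frac{P(a\mid b,w)}{P(a'\mid b,w)}.\tag{2}$$

**Lemma 2.** *(i) $I(Y_y;Y_{(W-y)\setminus N}\mid Y_N)\le e(y,N,W)$.*

*(ii) If v ∈ W \ (N + y), then e(y, N, W − v) ≤ e(y, N, W).*

*Proof.* Fix $z_N$, and let $P_a$ be the law of (W − y) \ N given $z_N$ and $Y_y=a$. By convexity, the mutual information given $z_N$ is at most the largest of the numbers

$$KL(P_{a'}\|P_a)=\mathbb E\log\frac{\mathbb E\Lambda(R)}{\Lambda(R')}\le\mathbb E\Big(\frac{\Lambda(R)}{\Lambda(R')}-1\Big)\le e(y,N,W).$$

For (ii), condition on all the coordinates of R and R′ other than v. By (2) and the convexity of 1/t, the conditional mean of Λ(R)/Λ(R′) is at least the corresponding ratio for W − v. The claim follows from Jensen's inequality, since $(t-1)_+^p$ is convex and nondecreasing. □

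The reason for taking p large is that a few variables can then be maximized over at almost no cost.

Let N + y ⊆ T ⊆ W, with |T| ≤ 5. For configurations o, o′ of W \ T, define

$$D(o,o')=\max_{c_N=c'_N}d_y\big((c,o),(c',o')\big),\qquad G(o)=\max_c\,d_y\big((c,o),c_N\big),$$

where c and c′ range over the configurations of T − y.

Let ‖·‖ be the $L^p$ norm when o and o′ are drawn independently from P, and put $[F]=\|e^F-1\|$. The functional [·] is monotone on nonnegative functions. For nonnegative F, F′ bounded by O(1), and for 0 ≤ s ≤ 1, we have

$$\|F\|\le[F],\qquad[sF]\le s[F],\qquad[F+F']\le[F]+O(\|F'\|).\tag{3}$$

**Lemma 3.** *With e = e(y, N, W), we have $\beta^{-1}e\le[D]\le\beta e$ and ‖G‖ = O(e).*

*Proof.* The ratio Λ(R)/Λ(R′) is at most exp D. The law of o given a′ and $z_N$ has density at most γ⁻³ with respect to its marginal law. Hence $e^p\le\gamma^{-6}[D]^p$.

Conversely, $(\exp D-1)^p$ is at most the sum of the terms

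$$\Big(\frac{\Lambda(c,o)}{\Lambda(c',o')}-1\Big)_+^p$$

over at most γ⁻¹⁰ choices of (a, a′, c, c′). Since $P(c,o\mid a',c_N)\ge\gamma^5P(o)$, each term has mean at most $\gamma^{-10}e^p$. Hence $[D]^p\le\gamma^{-20}e^p$.

Finally, (2) expresses the odds given $c_N$ as an average of the odds given (c′, o′). It follows that

$$\exp G(o)-1\le\gamma^{-3}\,\mathbb E_{o'}\big(\exp D(o,o')-1\big),$$

and so ‖G‖ ≤ γ⁻³[D]. □

The first rule allows a weak parent to be discarded.

**Proposition 2.** *If x ∈ N, then e(y, N − x, W) = O(e(y, N, W) + s(y, x | N − x)).*

*Proof.* Take T = N + y, and let G refer to N. By the triangle inequality, the function D of N − x is at most G(o) + G(o′) + Δ(y, x | N − x). Since Δ is bounded, Δ = O(κ(Δ)). Now apply (3) and Lemma 3. □

### 4.1 Removal of a parent

For a positive matrix A, let Δ(A) be the maximum of $\log(A_{ij}A_{kl}/A_{il}A_{kj})$. The Birkhoff–Hopf theorem [6, 14] states that the least Lipschitz constant of A for the Hilbert projective distance is κ(Δ(A)). Consequently

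$$\kappa(\Delta(AB))\le\kappa(\Delta(A))\,\kappa(\Delta(B)).\tag{4}$$

**Lemma 4.** *Let w, w′ be configurations of W − v − y. With a ranging over the values of $Y_y$, and b, b′ over those of $Y_v$, put*

$$f=\max_b d_y((b,w),(b,w')),\qquad g=\max_{b,b'}d_y((b,w'),(b',w')),$$

$$h=\max_a d_v((a,w),(a,w')).$$

*Then $d_y(w,w')\le f+m$, where κ(m) = κ(g)κ(h). Moreover m ≤ κ(g)h and m ≤ κ(h)g.*

*Proof.* Fix a and a′. Let L(b) = P(a | b, w′)/P(a′ | b, w′), μ(b) = P(b | a′, w) and μ′(b) = P(b | a′, w′). By (2), the ratio between the odds given w and the odds given w′ is at most

$$\exp(f)\,\frac{\sum_b\mu(b)L(b)}{\sum_b\mu'(b)L(b)}.$$

Apply (4) to the matrix A with rows μ, μ′ and the matrix B with columns L, 1. Since Δ(A) ≤ h and Δ(B) ≤ g, the logarithm of the last fraction is at most m. The two bounds on m follow from the concavity of κ. □

The next result is a quantitative form of Proposition 1. Its case (b) has no exact counterpart: y keeps v as a parent, while v neglects y.

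**Proposition 3.** *Let v, y ∈ W, and let $N_y\subseteq W-y$ and $N_v\subseteq W-v$ have at most two elements each, with $v\in N_y$. Put*

$$e_y=e(y,N_y,W),\qquad e_v=e(v,N_v,W),\qquad s=s(y,v\mid N_y-v).$$

*(a) Suppose $y\in N_v$. Let $N'=(N_y\cup N_v)\setminus\{v,y\}$ and e′ = e(y, N′, W − v). Then*

$$e'\le\beta^2e_y+O(e_v),\tag{5}$$

$$e'\le\beta^2s\,e_v+O(e_y).\tag{6}$$

*Moreover, with $\eta=e_y+e_v$,*

$$|s-s(v,y\mid N_v-y)|=O(\eta),\tag{7}$$

$$s(y,x\mid N'-x)\le s\cdot s(v,x\mid y)+O(\eta)\quad\text{if }x\in N'\setminus N_y,\tag{8}$$

$$s(y,u\mid N'-u)\le s(y,u\mid v)+O(\eta)\quad\text{if }u\in N'\setminus N_v.\tag{9}$$

*(b) Suppose $y\notin N_v$. Let $N'=N_y-v$ and e′ = e(y, N′, W − v). Then*

$$e'\le\beta^2s_v\,e_v+O(e_y+e_v^2).\tag{10}$$

*Here $s_v$ is 0 if $N_v=\emptyset$, it is the strength of the only parent if $|N_v|=1$, and it is 1 if $|N_v|=2$.*

*Proof.* Let $T=\{v,y\}\cup N_y\cup N_v$, so that |T| ≤ 5. Denote by $D_y,G_y$ and $D_v,G_v$ the functions of Lemma 3 for $(y,N_y)$ and $(v,N_v)$. Denote by D′ the function D for (y, N′) in W − v, relative to T − v. All of them are functions of configurations of W \ T. Write $\Delta=\Delta(y,v\mid N_y-v)$.

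We first work in the marginal on T. By Lemma 2(ii) the errors do not increase. The functions above become constants, with $D_v\le\beta e_v$, $G_v=O(e_v)$, and similarly for y.

Let g* be the maximum over w′ of the number g of Lemma 4. The triangle inequality gives $|g^*-\Delta|\le2G_y$. Since g* is a maximum of logarithms of cross ratios, it is unchanged when v and y are interchanged. In case (a) this proves (7). In case (b) it gives $g^*\le D_v$, whence

$$\Delta\le\beta e_v+O(e_y).\tag{11}$$

In case (a) we have T − v − y = N′. If w, w′ differ only at $x\notin N_y$, then in Lemma 4

$$f=O(\eta),\qquad g\le\Delta+O(\eta),\qquad h\le\Delta(v,x\mid y)+O(\eta).$$

This gives (8). If they differ only at $u\notin N_v$, then f ≤ Δ(y, u | v) + O(η) and h = O(η). This gives (9).

We now return to W. Let w, w′ agree on N′, and let o, o′ be their restrictions to W \ T. In both cases

$$f\le D_y(o,o'),\qquad g\le\Delta+2G_y(o').$$

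In case (a) also $h\le D_v(o,o')$. Lemma 4 then yields

$$D'\le D_y+D_v\qquad\text{and}\qquad D'\le sD_v+D_y+O(G_y(o')).$$

By (3) and Lemma 3, these imply (5) and (6).

In case (b) the triangle inequality gives $\kappa(h)\le s_v+G_v(o)+G_v(o')$. Using m ≤ κ(h)g, κ(h) ≤ 1 and (11), we get

$$D'\le\beta s_ve_v+\beta e_v\big(G_v(o)+G_v(o')\big)+D_y+2G_y(o')+O(e_y).$$

The first term is a constant, so $[\beta s_ve_v]\le\beta s_ve_v+O(e_v^2)$. The other terms have norm $O(e_y+e_v^2)$. Hence (3) and Lemma 3 give (10). □

## 5 Admissible parent sets

In this section we choose tolerances which absorb the constants of Proposition 3. When a parent is replaced by a more distant one, the error may grow, but by (8) the arc becomes weaker. So weaker arcs are allowed larger errors. Before the error becomes comparable with its strength, an arc is discarded, and the node passes to a larger tolerance.

By (5) there is a constant $C_0=C_0(\gamma)$ such that $e'\le C_0(e_y+e_v)$ in Proposition 3(a). Fix a positive integer α with

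$$\theta^{-\alpha/2}\ge2C_0.\tag{12}$$

**Definition 4.** Let 0 < τ < 1 and 1 ≤ λ ≤ 2. A set N ⊆ W − y is *λ-admissible* for y in W if it satisfies one line of the following table.

| Size of N | Condition on the strengths | Upper bound on e(y, N, W) |
|---|---|---|
| 2 | $s_1,s_2\ge\tau^{14}/\lambda$ | $\lambda\tau^{15}\big(\tau^{28}/(s_1s_2)\big)^\alpha$ |
| 1 | $s\ge\tau^8/\lambda$ | $\lambda\tau^{13}s^{-1/2}$ |
| 0 | none | $\lambda\tau^7$ |

The index y is *λ-removable* from W if it has a λ-admissible set.

Admissibility is preserved when λ increases. In the three lines the error is O(τ¹⁵), O(τ⁹) and O(τ⁷) respectively.

**Theorem 2.** *There is τ₀ > 0, depending only on γ, such that the following statements hold for every γ-positive P, every τ ≤ τ₀ and every λ ∈ [1, 2].*

*(i) If |mb(y, W)| ≤ 2, then y is λ-removable from W.*

*(ii) λ-removability has the exchange property.*

*Proof.* Only finitely many constants occur below, and τ₀ is taken small with respect to all of them. We omit the prefix λ. Proposition 2 gives three reductions, valid in any set W.

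- **R1.** If |N| = 1, the error is O(τ⁹) and the strength is less than τ⁸/λ, then ∅ is admissible. Indeed its error is O(τ⁸).
- **R2.** If |N| = 1 and the error is at most λτ¹³, then y is removable. Indeed either N is admissible or R1 applies.
- **R3.** If |N| = 2, the error is O(τ¹⁵) and some strength is less than τ¹⁴/λ, then y is removable. Indeed discarding that parent leaves an error O(τ¹⁴), and R2 applies.

The set mb(y, W) has error zero. So it is admissible, or else R2 or R3 applies. This proves (i).

For (ii), let $N_y$ and $N_v$ be admissible for y and v in W. If $v\notin N_y$, then $N_y$ is admissible in W − v by Lemma 2(ii). So let $v\in N_y$, and use the notation of Proposition 3. In Cases 1–5 we assume $y\in N_v$ and put $\bar s=s(v,y\mid N_v-y)$.

*Case 1: $N_y=\{v,u\}$ and $N_v=\{y,x\}$, with x ≠ u.* Here N′ = {x, u}, and both η and e′ are O(τ¹⁵). Put $s_u=s(y,u\mid v)$ and $s_x=s(v,x\mid y)$, and let $s'_x,s'_u$ be the strengths in N′.

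By R3 we may assume $s'_x,s'_u\ge\tau^{14}/\lambda$. The additive terms in (7)–(9) are then relative errors O(τ). Since $s_x,s_u\le\theta$, we obtain

$$s'_xs'_u\le(1+O(\tau))\,s\,s_xs_u\le\theta^{1/2}\min\{s\,s_u,\ \bar s\,s_x\}.$$

So the tolerance of N′ is at least $\theta^{-\alpha/2}$ times the larger of the tolerances of $N_y$ and $N_v$. By (12) it is at least $C_0(e_y+e_v)\ge e'$. Hence N′ is admissible.

*Case 2: $N_y=\{v,x\}$ and $N_v=\{y,x\}$.* Here N′ = {x} and e′ = O(τ¹⁵), so R2 applies.

*Case 3: $N_y=\{v\}$ and $N_v=\{y,x\}$.* Here N′ = {x}, η = O(τ⁹) and s ≥ τ⁸/2. By (8), the new strength satisfies

$$s'\le(\theta+O(\tau))s\le\theta^{1/2}s.$$

By (5) and (1),

$$e'\le\theta^{-1/8}\lambda\tau^{13}s^{-1/2}+O(\tau^{15})\le\theta^{-1/4}\lambda\tau^{13}s^{-1/2}.$$

If s′ ≥ τ⁸/λ, these two inequalities show that N′ is admissible. Otherwise R1 applies, since e′ = O(τ⁹).

*Case 4: $N_y=\{v,u\}$ and $N_v=\{y\}$.* Here N′ = {u}, η = O(τ⁹) and $\bar s\ge\tau^8/2$. By (7), $s\le(1+O(\tau))\bar s$. Also $\bar s\,e_v\le\theta^{1/2}\lambda\tau^{13}$. So (6) and (1) give

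$$e'\le(1+O(\tau))\,\theta^{3/8}\lambda\tau^{13}+O(\tau^{15})\le\lambda\tau^{13},$$

and R2 applies.

*Case 5: $N_y=\{v\}$ and $N_v=\{y\}$.* Here N′ = ∅ and e′ = O(τ⁹), so N′ is admissible.

*Case 6: $y\notin N_v$.* For each of the three sizes of $N_v$ we have $s_ve_v\le\theta^{1/2}\lambda\tau^{13}$ and $e_v^2=O(\tau^{14})$. By (10),

$$e'\le\theta^{3/8}\lambda\tau^{13}+O(\tau^{14})+O(e_y).$$

If $|N_y|=2$, then |N′| = 1 and e′ ≤ λτ¹³, so R2 applies. If $|N_y|=1$, then N′ = ∅ and e′ = O(τ⁹), so N′ is admissible. □

## 6 Learning from samples

It remains to test admissibility from samples. The error e(y, N, W) involves conditioning on almost all of W, so it cannot be estimated by counting. We first learn P up to a multiplicative constant. Then we sum out the removed variables, using the part of the network which has already been built.

Say that P has *order three* if log P is a sum of functions of at most three variables each. This holds whenever P has a two-parent I-map.

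The next lemma passes from an average bound to a uniform one. Arguments of this kind are standard for Markov random fields [16, 24], as is the first step of Proposition 4.

**Lemma 5.** *Let Q be a strictly positive distribution with KL(P‖Q) ≤ η ≤ 1. Suppose that ρ = log(P/Q) is the sum of a function not depending on $z_v$ and of functions of at most three variables. Then, at every configuration, a change of $z_v$ alone changes ρ by O(n²√η).*

*Proof.* The mean under P of the negative part of ρ is at most $\mathbb E(\exp(-\rho)-1)_+$, which is the total variation distance between P and Q. By Pinsker's inequality, $\mathbb E|\rho|\le\eta+\sqrt{2\eta}$.

For any function φ and any fixed $z_B$, positivity gives

$$\mathbb E|\varphi(z_B,Y_{S\setminus B})|\le\gamma^{-|B|}\,\mathbb E|\varphi(Y)|.\tag{13}$$

Fix two values a, a′ of $Y_v$, and let $\varphi(z)=\rho(a,z_{S-v})-\rho(a',z_{S-v})$. By (13), $\mathbb E|\varphi|=O(\sqrt\eta)$.

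The function φ is a sum of functions of at most two variables. So, for all z and z′, Möbius inversion gives

$$\varphi(z)=\sum_{|A|\le2}\ \sum_{B\subseteq A}(-1)^{|A\setminus B|}\varphi(z_B,z'_{S\setminus B}).\tag{14}$$

Take z′ = Y and apply (13) to each of the O(n²) terms. □

**Proposition 4.** *Let P be γ-positive of order three, and let τ ≤ c/n for a sufficiently small c = c(γ). Suppose that W has been obtained from S by successive removals, with known 2-admissible sets $N_v$. Then any strength, and any error e(y, N, W), can be estimated within ξ, with probability at least 1 − δ, from independent samples of P. The time required is polynomial in n, 1/ξ and log(1/δ).*

*Proof.* Every configuration of three variables has probability at least γ³. So the tables $P(z_y\mid z_N)$ and the strengths are estimated by counting, to any inverse polynomial accuracy. For the errors we proceed in three steps.

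*Step 1: the full distribution.* Fix v. By (14), applied to the logarithm of the odds of $Y_v$, the probability $P(a\mid z_{S-v})$ is proportional to

$$\exp\sum_{A\subseteq S-v,\ |A|\le2}\omega_A(a,z_A),$$

with O(n²) parameters of absolute value at most 4 log(1/γ).

On this box of parameters the conditional log-likelihood is concave, and its values and Lipschitz constant are polynomially bounded. By Hoeffding's inequality on a net of the box, its empirical mean is uniformly within η/3 of its expectation after polynomially many samples. Maximize the empirical mean within η/3 by convex programming. The fitted conditional, multiplied by $P(z_{S-v})$, is a distribution Q with KL(P‖Q) ≤ η.

By Lemma 5, the logarithms of all the fitted odds are correct within O(n²√η). Fix a configuration z⁰. Changing one coordinate at a time, we can now evaluate P(z)/P(z⁰) at every z, to any inverse polynomial relative accuracy.

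*Step 2: the marginal on W.* Let X = S \ W and

$$K(z_X\mid z_W)=\prod_{v\in X}P(z_v\mid z_{N_v}).$$

For small τ, all admissible errors are at most 2τ⁷. By the chain rule and Lemma 2(i),

$$KL(P\,\|\,P_WK)\le2n\tau^7,\tag{15}$$

where $P_W$ is the marginal on W.

Lemma 5 applies to $Q=P_WK$ and to every v ∈ X. Hence, for fixed $z_W$, the logarithm of $P(z_X,z_W)/K(z_X\mid z_W)$ varies with $z_X$ by $O(n^{7/2}\tau^{7/2})$. This is at most 1 when c is small.

Let $\hat K$ be the product of the estimated tables, accurate enough that $|\log(\hat K/K)|\le1$. We can sample from $\hat K(\cdot\mid z_W)$ in the reverse order of removal, and

$$\frac{P_W(z_W)}{P(z^0)}=\mathbb E_{Z_X\sim\hat K(\cdot\mid z_W)}\ \frac{P(Z_X,z_W)}{P(z^0)\,\hat K(Z_X\mid z_W)}.$$

The quantity being averaged varies by at most a constant factor, and it is evaluated by Step 1. So, for every given $z_W$, a polynomial number of draws estimates the left side to any inverse polynomial relative accuracy.

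*Step 3: the error.* The function Λ of Definition 3 is a ratio of two values of $P_W$, so Step 2 evaluates it. The configurations R and R′ are obtained by conditioning samples on an event of probability at least γ³. The quantity averaged in Definition 3 is bounded, and it is Lipschitz in Λ(R) and Λ(R′) on their range. We can therefore estimate $e(y,N,W)^p$ within $\xi^p$ in polynomial time, which gives the error within ξ.

Every sampling step has exponentially small failure probability, and a union bound completes the proof. □

**Theorem 3.** *For every fixed γ ∈ (0, 1/2] there is a randomized algorithm with the following properties. It receives the domains of n variables, numbers ε, δ ∈ (0, 1), and independent samples of an unknown γ-positive distribution P of order three. It runs in time polynomial in n, 1/ε and log(1/δ). With probability at least 1 − δ:*

*(i) it returns either ⊥ or a two-parent network Q with KL(P‖Q) ≤ ε;*

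*(ii) it does not return ⊥ if P has a two-parent I-map.*

*Proof.* Put τ = cε/n, where c ≤ 1/2 is small enough for Theorem 2 and Proposition 4. Put $\lambda_i=1+i/n$.

We run BN-PEEL. After i removals, TEST checks the inequalities of Definition 4 with $\lambda=\lambda_i+1/(2n)$. It uses estimates from fresh samples, with accuracy $\xi=\tau^{16+28\alpha}/n$.

All the tolerances are at least $\tau^{15+28\alpha}$, and all the thresholds for strengths are at least τ¹⁴/2. For strengths above τ¹⁴/4, a change by ξ changes a tolerance by a relative amount O(ξ/τ¹⁴). So, for small c and accurate estimates, TEST accepts every $\lambda_i$-admissible set, and accepts only $\lambda_{i+1}$-admissible sets.

In particular, the hypothesis of Proposition 4 holds at each step as long as the earlier estimates were accurate. There are O(n⁴) tests, so all of them can be made accurate with probability at least 1 − δ/2.

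Suppose that a DAG is returned. By (15) with W = ∅, the product of its true tables has divergence at most 2nτ⁷ ≤ ε/2 from P. With probability at least 1 − δ/2, we estimate the logarithm of every table entry within ε/(2n). The resulting network satisfies KL(P‖Q) ≤ ε, which proves (i).

Suppose now that P has a two-parent I-map. By Theorem 2(i), S is reducible for λ₀-removability. Assume that after i removals the nonempty set W is reducible for $\lambda_i$-removability. Then TEST accepts some pair.

The chosen index v is $\lambda_{i+1}$-removable, and W is reducible for $\lambda_{i+1}$-removability as well. By Theorem 2(ii) and Lemma 1, the same holds for W − v. By induction the procedure empties S, which proves (ii). □

**Corollary 1.** *Fix k and γ₀ ∈ (0, 1/2]. Consider the two-parent networks in which every node has at most k children and every table entry is at least γ₀. They are learnable in KL divergence in polynomial time, with a two-parent network as output.*

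*Proof.* Such a network has order three and is $\gamma_0^{k+1}$-positive. □

## 7 Three parents

In this section we show that Theorems 1 and 3 are sharp in the number of parents. The construction intersects the independence models of several chains, as in the consensus problem of [19].

A *wire* is a sequence of two, three or four distinct indices. Given a family of wires, we run along each of them an independent binary Markov chain, which starts from a uniform bit and changes value with probability 1/4. The variable $Y_v$ is the vector of the bits at v.

For the resulting distribution P, the triple (A, B, C) holds exactly when C separates A from B on every wire. Hence mb(v, W) consists of the indices which are next to v on some wire, once the indices outside W have been deleted. We call them the *neighbours* of v.

If every index lies on at most six wires, then P is 10⁻⁶-positive. It has order three, and it can be sampled in polynomial time.

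**Theorem 4.** *For distributions given by wires, with at most six wires through each index, it is NP-complete to decide whether a three-parent I-map exists.*

*Moreover, there is ε₀ > 0 such that, unless NP = RP, no randomized polynomial time algorithm does the following: from samples of any 10⁻⁶-positive three-parent network P, it finds, with probability at least 2/3, a three-parent network Q with KL(P‖Q) ≤ ε₀.*

*Proof.* A three-parent I-map exists if and only if S can be emptied by removing, at each step, an index with at most three neighbours. So the problem is in NP.

We reduce from the satisfiability of CNF formulas with two or three distinct variables in each clause and at most three occurrences of each variable, which is NP-complete [22]. After eliminating pure literals, each literal occurs at most twice. We may assume that there are at least two clauses. Write the formula as a binary tree of OR and AND gates, with an AND gate at the root.

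The indices are the gates, three indices ℓ, $v_\ell$, $u_\ell$ for each literal ℓ, and *anchors* $r_1,\dots,r_m$. In each instance of rules 2–5 below, r and r′ denote anchors among $r_3,\dots,r_{m-1}$ which are reserved for that instance. The wires are the following.

1. One wire $(r_i,r_j)$ for each pair with i − j ≡ ±1 or ±2 modulo m, except for the pair $r_1,r_m$.
2. For each literal ℓ with negation $\bar\ell$, the wires $(\bar\ell,v_\ell,r)$, $(\bar\ell,v_\ell,u_\ell,r')$ and $(\ell,u_\ell,v_\ell)$.
3. For each OR gate g with inputs i and j, the wires (i, g, r) and (j, g, r).
4. For each AND gate g with inputs i and j, the wires (i, g), (j, g), (g, r) and (g, r′). For the root, the last wire is replaced by $(g,r_1)$ and $(g,r_m)$.
5. For each literal ℓ which occurs only once, the wire (ℓ, r).

Every index lies on at most six wires.

*Suppose that the formula has a satisfying assignment.* For each true literal ℓ, remove $v_\ell$, $u_\ell$ and ℓ in this order. Each of them has three neighbours when it is removed. Next remove the true gates, from the leaves up to the root. Each has at most three neighbours.

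Now remove $r_1,\dots,r_m$ in order. The first two have three neighbours. Each later anchor has at most two neighbours among the anchors and at most one other neighbour, since a removed OR gate leaves at most one input.

Finally remove $v_\ell$, $u_\ell$ and ℓ for each false literal, and then the remaining gates. None of them has more than three neighbours.

*Conversely, suppose that S can be emptied.* Consider the removals up to and including that of the root. No anchor is removed in this period, because the first one would have at least four neighbours.

No AND gate is removed while one of its inputs is present. Indeed, the first such gate would have as neighbours that input, two anchors, and one more index. For the root, this index is its third anchor. For another gate, it is the AND gate above it, which is still present.

It follows that each present input of a gate has a neighbour in the direction of that gate: the gate itself, or its anchor if it is a removed OR gate. So an OR gate with both inputs present has four neighbours and cannot be removed. Hence the removed literals meet every clause.

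A present literal ℓ has two neighbours from rules 3–5. The wires through $v_{\bar\ell}$ give it one more neighbour if $v_{\bar\ell}$ is present, and two more otherwise. The wire $(\ell,u_\ell,v_\ell)$ gives it a further one if $v_\ell$ is present. So ℓ can be removed only when $v_\ell$ is absent and $v_{\bar\ell}$ is present. This cannot happen for both ℓ and $\bar\ell$. The removed literals are therefore consistent, and the formula is satisfiable.

For the second claim, let Q be a three-parent network, and take an ordering which agrees with its arcs. Let $W_v$ consist of v and its predecessors. Then

$$KL(P\|Q)\ge\sum_v I\big(Y_v;Y_{(W_v-v)\setminus pa(v)}\mid Y_{pa(v)}\big).$$

If some $mb(v,W_v)$ has at least four elements, then one of them, say u, is not a parent of v. On some wire, the bits at u and v are dependent given the bits at pa(v). Wires have bounded length, so this conditional mutual information is at least an absolute constant 2ε₀ > 0. Since the wires are independent, KL(P‖Q) ≥ 2ε₀.

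Thus any Q with KL(P‖Q) ≤ ε₀ provides an ordering in which all boundaries have at most three elements, and this can be checked in polynomial time. Running the learner within its time bound and checking its output would place satisfiability in RP. □

## 8 Conclusions

We have shown that a two-parent I-map of a graphoid, when one exists, is found by removing variables greedily. For γ-positive distributions the same procedure works from samples, with tolerances which are preserved by every removal. It learns two-parent networks in polynomial time, whether or not they are perfect maps. With three parents both tasks are hard.

The exponent in Theorem 3 depends on γ through p and α, and we have not tried to reduce it. The theorem establishes polynomial complexity, but it does not give a practical running time. It is open whether the exponent can be made independent of γ.

A second open problem concerns regular Gaussian distributions. Theorem 1 applies to them, but the contraction (4), on which the analysis of samples rests, needs bounded cross ratios.
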